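\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Sharp thresholds for detecting and separating\\ multiple particles in noisy images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when all the particles in a noisy image can be detected, told apart and counted. The noise distribution is unknown and arbitrary. The intensities, the shapes and the number of particles are unknown as well. Consider particles of thickness $\varphi \gg \sqrt{\log N}$ and total area at most $M$ on an $N\times N$ screen, separated by gaps of growing width $g\le\varphi$. We prove that exact counting has a sharp threshold at $I g\varphi=\log M$, where $I$ is the Chernoff information of one pixel. An algorithm of linear complexity attains this threshold, and the optimal error exponent, without knowing the noise. When $\varphi\ge C\log M$, even gaps of one pixel are resolved, at any fixed contrast. For detection alone we find the exact critical particle size, which is of order $\sqrt{\log N}$. These results strengthen the detection theorem of Langovoy, Habeck and Sch\"olkopf and answer the particle separation question that they left open.
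\end{abstract}

\section{Statistical model}

Consider an $N\times N$ screen that contains $\pi(N)$ particles. Let $S$ be the union of the particles and $|S|$ its area. At each pixel $v$ we observe
\begin{equation}
Y_v=Im_v+\varepsilon_v,\qquad
Im_v=\begin{cases} b,& \text{if $v$ belongs to $S$},\\ a,&\text{otherwise},\end{cases}
\end{equation}
where $a<b$ and the $\varepsilon_v$ are i.i.d.\ with distribution function $F$. The parameters $a$, $b$ and $F$ are fixed and \emph{unknown}. No assumption is made about $F$.

We identify pixels with closed unit squares in $[0,N]^2$ and measure distances in the maximum norm. A family of grid squares is \emph{connected} if its union is connected. A \emph{$k$-square} is a square of $k\times k$ pixels. We use the two bulk conditions of \citet{LHS}: every particle contains a $\varphi_1$-square, and some $\varphi_0$-square consists of background pixels. The numbers $\varphi_0=\varphi_0(N)$ and $\varphi_1=\varphi_1(N)$ are known. We write $\varphi=\varphi_1$ and assume throughout that
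\begin{equation}\label{bulk}
\varphi\to\infty,\qquad \varphi_0/\sqrt{\log N}\to\infty .
\end{equation}

The main theorem of \citet[Theorem 3]{LHS} concerns symmetric bounded noise, with $\pi(N)=o(\log N)$ and $\varphi/\log N\to\infty$. It states that a linear-time percolation algorithm misses a particle with probability of order at most $\exp(\pi(N)\ln 2-C_1\varphi)$, and reports a particle on an empty screen with probability at most $\exp(-C_2\varphi)$. Clusters of different particles may merge, and their separation is left open.

Theorem~\ref{detection} below removes the conditions on the noise and on $\pi(N)$, and reduces $\varphi$ to the order $\sqrt{\log N}$. Our main result, Theorem~\ref{separation}, produces exactly one cluster for each particle. Theorem~\ref{lower} gives the matching lower bounds.

Let $P_0$ and $P_1$ be the distributions of $Y_v$ on the background and on a particle, with distribution functions $F_0$ and $F_1$. Put
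\begin{equation}
\psi(s)=-\log\int (dP_0)^s(dP_1)^{1-s},\qquad I=\sup_{0<s<1}\psi(s),\qquad \Delta=\sup_y\bigl(F_0(y)-F_1(y)\bigr).
\end{equation}
The number $I$ is the information of \citet{Chernoff}. Since $F_0\ge F_1$ and $F_0\ne F_1$, all three quantities are positive. On $(0,1)$, the function $\psi$ is either finite and continuous, or identically $+\infty$.

Positive constants $c$ and $C$ may change from line to line and depend only on $F$, $a$ and $b$. All asymptotic statements are for $N\to\infty$ and are uniform over the images that satisfy the stated assumptions. Arithmetic operations, comparisons, logarithms, exponentials and integer parts have unit cost.

\section{Spatial scan estimators}

\subsection{Scan estimators for the pixel distributions}

We adapt the scan estimators of \citet{LHS}, replacing means by distribution functions. Fix a sequence $\eta=\eta(N)\to0$ that decreases so slowly that
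\begin{equation}\label{eta}
\eta^3\log\varphi\to\infty,\qquad \eta^2\varphi_0^2/\log N\to\infty .
\end{equation}
Divide the real line into $K$ \emph{bins}, closed on the right, by the \emph{cut points} $2^{-n}\mathbb Z\cap[-n,n]$. Here $n$ is the largest integer for which $K\le\eta^{-1/2}$. Let $p_j=(p_{j,i})_{i\le K}$ be the vector of bin probabilities under $P_j$.

\begin{definition}
For $j=0,1$, let $\mathcal K_j$ consist of those squares of the regular grid of mesh $\lfloor\varphi_j/2\rfloor$ that lie on the screen. The \emph{scan estimators} $\widehat F_j$ and $\widetilde p_j$ are the output of the following algorithm.
\end{definition}

\noindent\textbf{Algorithm 1 (Scan estimators).}
\begin{itemize}
\item Step 1. Evaluate the empirical distribution function of each square of $\mathcal K_0\cup\mathcal K_1$ at all cut points.
\item Step 2. At each cut point, let $\widehat F_0$ be the maximum of these values over $\mathcal K_0$, and let $\widehat F_1$ be the minimum over $\mathcal K_1$. Round both to the nearest multiple of $\eta$.
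\item Step 3. Let $\widetilde p_{j,i}$ be $2\eta$ plus the increment of $\widehat F_j$ over bin $i$, where $\widehat F_j(-\infty)=0$ and $\widehat F_j(\infty)=1$.
\end{itemize}

\noindent The vectors $\widetilde p_j$ are positive. They are designed to overestimate $p_j$, and we do not normalize them.

\subsection{Computational complexity of scan estimators}

\begin{theorem}\label{complexity}
Algorithm 1 takes $O(N^2)$ operations.
\end{theorem}

\begin{proof}
The bin of an observation is found in $O(1)$ operations. By (\ref{eta}), for large $N$ every square of $\mathcal K_0\cup\mathcal K_1$ has at least $K$ pixels. Hence the work spent on a square is proportional to its area. The squares within each family do not overlap.
\end{proof}

\section{Consistency for arbitrary noise}

Let $\mathfrak C_j$ be the event that $|\widehat F_j-F_j|\le\eta$ at all cut points. On this event
\begin{equation}\label{sandwich}
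p_{j,i}\le\widetilde p_{j,i}\le p_{j,i}+4\eta\qquad\text{for all }i .
\end{equation}
Put $\delta_j=\exp(-\eta^2\varphi_j^2/20)$ and
\[
\psi_N(s)=-\log\sum_i(p_{0,i}+4\eta)^s(p_{1,i}+4\eta)^{1-s}.
\]

\begin{theorem}\label{consistency}
1. For large $N$ we have $P(\mathfrak C_0)\ge1-\delta_0$.\smallskip

\noindent 2. Suppose that $\eta^2\varphi^2/\log N\to\infty$ and $N$ is large. If there is a particle, then $P(\mathfrak C_1)\ge1-\delta_1$. If there is none, then $|\widehat F_1-F_0|\le\eta$ at all cut points with probability at least $1-\delta_1$.\smallskip

\noindent 3. We have $\psi_N(s)\to\psi(s)$ for each $s\in(0,1)$. The maximum of $F_0-F_1$ over the cut points tends to $\Delta$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, all the empirical values computed for $\mathcal K_j$ are within $\eta/2$ of their expectations, except with probability $2KN^2\exp(-\eta^2\varphi_j^2/10)\le\delta_j$. Each expectation lies between $F_1$ and $F_0$. Every $\varphi_j$-square contains a member of $\mathcal K_j$. So the expectation $F_0$ occurs in $\mathcal K_0$, and $F_1$ occurs in $\mathcal K_1$ if there is a particle. Rounding adds an error of at most $\eta/2$. This proves the first two statements.

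The partitions into bins are nested and generate the Borel sets. Martingale convergence for the bounded densities $dP_j/d(P_0+P_1)$ gives $\sum_i p_{0,i}^sp_{1,i}^{1-s}\to e^{-\psi(s)}$. By the inequality $(x+y)^s\le x^s+y^s$ and H\"older's inequality, adding $4\eta$ to all the entries increases this sum by at most $(4K\eta)^s+(4K\eta)^{1-s}+4K\eta$, which tends to zero. The last claim follows from right continuity.
\end{proof}

\begin{remark}\label{freezing}
On $\mathfrak C_0\cap\mathfrak C_1$ the pair $(\widehat F_0,\widehat F_1)$ takes at most $9^K$ values, which we call \emph{admissible}. To bound the probability of an event within $\mathfrak C_0\cap\mathfrak C_1$, we may therefore replace the estimators by a nonrandom admissible value and multiply the worst resulting bound by $9^K$. This accounts for the reuse of the data.
\end{remark}

\section{Simultaneous detection of multiple particles}

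We compare the histogram of each window with the estimated background, using the test of \citet{Hoeffding}. For related identification results see \citet{JCL} and \citet{Kou}. Distribution-free scans and percolation tests for the presence of an anomaly are studied in \citet{ACTW} and \citet{AG}, respectively.

Let $\ell$ be the largest power of two not exceeding $\eta\varphi$. By (\ref{eta}), $\sqrt\varphi\le\ell=o(\varphi)$ for large $N$. The squares of the grid $\ell\mathbb Z^2$ that lie on the screen are called \emph{blocks}. Put $R=\ell(\lfloor\varphi/(2\ell)\rfloor-1)$, so that
\[
\varphi/2-2\ell<R\le\varphi/2-\ell .
\]
A point $x\in\ell\mathbb Z^2$ is a \emph{centre} if its \emph{window} $W(x)=x+[-R,R]^2$ lies on the screen. A $\varphi$-square with midpoint $z$ contains the window with centre $\ell\lfloor z/\ell\rfloor$. Each window has $m=4R^2=(1-o(1))\varphi^2$ pixels.

For a probability vector $q$ and a nonnegative vector $p$, write $\KL(q\|p)=\sum_iq_i\log(q_i/p_i)$. Choose a level $\alpha=\alpha(N)\in(0,1)$.\medskip

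\noindent\textbf{Algorithm 2 (Detection of multiple particles).}
\begin{itemize}
\item Step 0. Compute $\widetilde p_0$ and set $u=\log(N^2/\alpha)+K\log(m+1)$.
\item Step 1. For each window $W$, compute the vector $q_W$ of empirical bin frequencies.
\item Step 2. Report the windows for which $m\,\KL(q_W\|\widetilde p_0)\ge u$.
\end{itemize}

\noindent A particle is \emph{detected} if it contains a reported square. A reported square is \emph{false} if it contains no particle pixel. For $0\le\beta\le1$, define
\begin{equation}
\tau(\beta)=2\inf_{0<s<1}\frac{s+(1-s)\beta}{\psi(s)} .
\end{equation}

\begin{theorem}\label{detection}
For any noise and any number and shapes of particles satisfying (\ref{bulk}), the following holds.\smallskip

\noindent 1. Algorithm 2 takes $O(N^2)$ operations.\smallskip

\noindent 2. Fix $s\in(0,1)$ and $0<\psi'<\psi(s)$. For large $N$, the probability of missing some particle is at most
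\[
\pi(N)\exp\Bigl(-\frac{\psi'\varphi^2-s\log(N^2/\alpha)}{1-s}\Bigr)+\delta_0 .
\]

\noindent 3. For large $N$, the probability of reporting some false square is at most $\alpha+\delta_0$, whether or not particles are present.\smallskip

\noindent In particular, take $\alpha=1/\log N$. If $\pi(N)\le N^{2\beta}$ and $\varphi^2\ge(\tau(\beta)+\epsilon)\log N$ for a fixed $\epsilon>0$, then both probabilities tend to zero.
\end{theorem}

\begin{remark}
If $\varphi/\log N\to\infty$, the choice $\alpha=e^{-\eta\varphi^2}$ gives the bounds $e^{-c\varphi^2}+\delta_0$ and $e^{-\eta\varphi^2}+\delta_0$. The bounds stated in \citet{LHS} have no term in $\varphi_0$, but such a term is unavoidable when $a$ and $b$ are unknown. An empty screen of intensity $b$ differs in only $\varphi_0^2$ pixels from a screen on which one particle covers everything except a $\varphi_0$-square. By Proposition~\ref{chernoff} below, if $I<\infty$, any test between these two images has total error at least $\exp(-(I+o(1))\varphi_0^2)$.
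\end{remark}

\begin{proof}
\emph{Part I.} The histograms of all blocks cost $O(N^2)$ operations. There are at most $(N/\ell)^2$ windows, and each needs a further $O(K\eta^{-2})=O(\ell^2)$ operations. Theorem~\ref{complexity} covers Step 0.

\emph{Part II.} We use the method of types \citep[Theorem 11.2.1]{CT}: if $q$ is the empirical distribution of $m$ independent draws from a law $p$ on $K$ points, then
\begin{equation}\label{types}
P\bigl(m\,\KL(q\|p)\ge y\bigr)\le(m+1)^Ke^{-y}.
\end{equation}
Fix a window $W$ inside a given particle. Jensen's inequality gives
\[
s\,\KL(q_W\|p_0+4\eta)+(1-s)\,\KL(q_W\|p_1)\ge\psi_N(s).
\]
If $\mathfrak C_0$ occurs and $W$ is not reported, then $m\,\KL(q_W\|p_0+4\eta)<u$ by (\ref{sandwich}). Consequently
\[
m\,\KL(q_W\|p_1)\ge\bigl(m\psi_N(s)-su\bigr)/(1-s).
\]
Apply (\ref{types}) and sum over the particles. Statement 2 follows from Theorem~\ref{consistency} and $K\log(m+1)=o(\varphi^2)$.

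\emph{Part III.} On $\mathfrak C_0$, a reported window satisfies $m\,\KL(q_W\|p_0)\ge u$. For a background window this has probability at most $\alpha/N^2$ by (\ref{types}), and statement 3 follows. For the final claim, choose $s$ and $\psi'<\psi(s)$ with $\psi'\cdot(\tau(\beta)+\epsilon)>2s+2(1-s)\beta$.
\end{proof}

\section{Simultaneous separation of multiple particles}

We now ask for exactly one cluster per particle. The closest results that we know of are the following. \citet{WZ} count regions of flexible shape under sub-Gaussian noise; for regions of equal intensity they require areas of order $N^2$ and gaps of order $N$. \citet{BKM} count well-separated rectangles in nearly linear time, and \citet{MYR} recover rectangular partitions by dyadic CART. Some of this work allows dependent noise or a vanishing contrast, which we do not treat. In density clustering, \citet{EAS} join local clusters by testing for a gap between them. We know of no earlier result that gives the critical gap width for the present problem.

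Some condition must exclude thin necks. Indeed, joining two squares at distance $g$ by a bridge one pixel wide changes only $g$ pixels. Thickness conditions serve the same purpose in density clustering; see \citet{Steinwart}.

\begin{definition}
A connected particle $A$ is \emph{$r$-solid} if it contains a family of $\varphi$-squares with two properties. Any two squares of the family are joined within the family by a sequence of one-pixel shifts, and every point of $A$ is within distance $r$ of one of the squares.
\end{definition}

Thus the body of a particle is drawn with a square brush of side $\varphi$. It may be nonconvex, have holes and be of any size, and it may carry an arbitrary fringe of width $r$. In this section we assume, for a known $r$ and a known integer $g$, that
\begin{equation}\label{solid}
\begin{gathered}
\text{all particles are $r$-solid, and any two are at distance at least $g$},\\
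0\le r\le\varphi/4,\qquad 1\le g\le\varphi,\qquad \varphi/\sqrt{\log N}\to\infty .
\end{gathered}
\end{equation}
For $g=1$ the distance condition says only that the particles do not touch. We choose $\eta$ so that $\eta^2\varphi^2/\log N\to\infty$, in addition to (\ref{eta}).

The idea of the method is that a window moving from one particle to another must pass over a background crack of area about $g(\varphi-2r)$. The crack may be too narrow to be recognized at any one place, and its shape is unknown. We collect the evidence along its whole length by means of weights.

\subsection{Weights}

Let $h\le\ell$ be a power of two, and call the squares of the grid $h\mathbb Z^2$ \emph{cells}. Given a weight $w(B)\ge0$ for each cell, put $V(B)=w(B)$ for cells. For dyadic squares of side $2h,4h,\dots,\ell$, put
\begin{equation}\label{recursion}
V(B)=\Bigl(\sum_{B'}V(B')-3\Bigr)_+ ,
\end{equation}
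where $B'$ runs over the four quarters of $B$. This is the pruning recursion of dyadic CART \citep{Donoho}. The weight $V$ of a union of blocks is the sum of their weights.

Let $\theta$ be the first cut point at which $\widehat F_0-\widehat F_1$ is largest, and let $\widehat\Delta$ be this largest value. We use two choices of $h$, $w$ and a threshold $t$.\medskip

\noindent\emph{Likelihood weights.} Let $h$ be the largest power of two not exceeding $\sqrt g$. Put $\zeta=\eta+g^{-1/2}$, and let $k$ be the smallest power of two that is at least $\max(2,\zeta^{-1/2})$. Let $\widehat I$ be the maximum of $-\log\sum_i\widetilde p_{0,i}^{\,s}\,\widetilde p_{1,i}^{\,1-s}$ over $s\in\{1/k,\dots,(k-1)/k\}$, and let $s$ be the first maximizer. Writing $i(v)$ for the bin of $Y_v$, define
\begin{equation}
\xi_v=s\log\frac{\widetilde p_{0,i(v)}}{\widetilde p_{1,i(v)}}+\widehat I,\qquad w(B)=\Bigl(\sum_{v\in B}\xi_v\Bigr)_+,\qquad t=\widehat I\,g\,(\varphi-2r).
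\end{equation}

\noindent\emph{Quadratic weights.} Put $J=\lceil e^{1200}(2/\widehat\Delta)^8\rceil$ and $h=2^J$. For pixels $v,v'$, let
\[
H(v,v')=\sum_{j=1}^J2^{-j}\,\one\{v\text{ and }v'\text{ lie in the same dyadic square of side }2^j\}.
\]
With $\widehat X_v=\one\{Y_v\le\theta\}-\widehat F_1(\theta)$, define
\begin{equation}
\widehat Q(B)=\sum_{\substack{v,v'\in B\\ v\ne v'}}H(v,v')\widehat X_v\widehat X_{v'},\qquad w(B)=600\cdot\one\{\widehat Q(B)\ge2J^{3/4}h\},\qquad t=\varphi/h .
\end{equation}
The statistic $\widehat Q$ is a dyadic version of the quadratic form that \citet{CZ}, following \citet{Lacoin}, use to detect a path.

\subsection{The algorithm}

Put $D=\varphi/2+r+2\ell$ and $n_0=\lfloor\log_2\ell\rfloor$. For large $N$ we have $D\le2R\le\varphi$.\medskip

\noindent\textbf{Algorithm 3 (Separation of multiple particles).}
\begin{itemize}
\item Step 0. Run Algorithm 1. If $\widehat\Delta\le2\eta$ or $h>\ell$, report no particles and stop.
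\item Step 1. Compute the weights of all blocks. Call a block \emph{bright} if the fraction of its pixels with $Y_v\le\theta$ is below $(\widehat F_0(\theta)+\widehat F_1(\theta))/2$.
\item Step 2. Colour a centre $x$ \emph{black} if all blocks of $W(x)$ are bright and $V(W(x))\le t$. Call a black centre \emph{clean} if $V(W(x))\le\eta t$.
\item Step 3. Join two black centres if their distance is at most $\ell$, or if their distance is at most $D$ and one of them is clean. Find the clusters of this graph by depth-first search.
\item Step 4. Report each cluster that contains a clean centre. Then delete all black centres within distance $D$ of a reported cluster.
\item Step 5. Split the remaining black centres into \emph{groups}, the components of the graph that joins centres at distance at most $D$. Stop if some group has more than $n_0$ centres. Otherwise, the clusters of Step 3 cut each group into \emph{pieces}. In each group, find by exhaustive search a smallest family of pieces such that every centre of the group is within distance $D$ of one of them. Report these pieces as further clusters.
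\end{itemize}

Steps 4 and 5 are needed because a window that overhangs a short part of a crack may be black, and such windows may form clusters of their own.

We say that the algorithm \emph{separates the particles} if the reported clusters correspond bijectively to the particles as follows. Each centre of a cluster is within distance $\ell$ of the corresponding particle and farther than $2\ell$ from all other particles. Each point of a particle is within distance $2\varphi$ of its cluster. In particular, exactly $\pi(N)$ clusters are then reported.

\begin{theorem}\label{separation}
Let the noise be arbitrary, assume (\ref{bulk}) and (\ref{solid}), and put $\delta=\exp(-c\,\eta^2\min(\varphi_0,\varphi)^2)$.\smallskip

\noindent 1. With either choice of weights, Algorithm 3 takes $O(N^2)$ operations.\smallskip

\noindent 2. Suppose that $g\to\infty$, and fix $0<I'<I$. For large $N$, Algorithm 3 with likelihood weights fails to separate the particles with probability at most
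\[
|S|\exp\bigl(-I'g\,(\varphi-2r)\bigr)+\delta .
\]

\noindent 3. Let $g\ge1$ be arbitrary. For large $N$, Algorithm 3 with quadratic weights fails to separate the particles with probability at most $|S|\,e^{-c\varphi}+\delta$.\smallskip

\noindent The constant $c>0$ depends only on $F$, $a$ and $b$.
\end{theorem}

\begin{remark}
Since $|S|\le N^2$, statement 3 shows that the size condition $\varphi/\log N\to\infty$ of \citet{LHS} suffices to separate any number of solid particles that do not touch.
\end{remark}

\begin{proof}
\emph{Part I (complexity).} The likelihood weights are sums of tabulated scores. For the quadratic weights, apply the identity $\sum_{v\ne v'}\widehat X_v\widehat X_{v'}=(\sum\widehat X_v)^2-\sum\widehat X_v^2$ in each dyadic square. There are $O(N^2)$ dyadic squares in all, so Step 1 takes $O(N^2)$ operations. There are at most $(N/\ell)^2$ centres. Each window has $O(\eta^{-2})$ blocks, and each centre has $O(\eta^{-2})$ others within distance $D$. The search in one group takes $O(2^{n_0}n_0^2)$ operations. These quantities are all $O(\ell^2)$, which proves statement 1.\medskip

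\emph{Part II (a sufficient event).} From now on $N$ is large. If there are no particles, Theorem~\ref{consistency} gives $\widehat\Delta\le2\eta$, except with probability $\delta_0+\delta_1$. Suppose then that there is a particle. Following Remark~\ref{freezing}, we fix a nonrandom admissible value of the estimators. Now $\theta$, $h$ and $t$ are nonrandom, and the cell weights are independent.

By Theorem~\ref{consistency}, $\widehat\Delta\to\Delta$ uniformly over admissible values. In particular, $J$ is bounded, and the algorithm does not stop at Step 0. If $g\to\infty$, every dyadic rational in $(0,1)$ is eventually a multiple of $1/k$. Hence (\ref{sandwich}) and Theorem~\ref{consistency} give, again uniformly,
\begin{equation}\label{Ihat}
\liminf\widehat I\ge I .
\end{equation}
In the settings of both statements 2 and 3, it follows that $t\ge c\varphi$.

A pair of centres $(x,x')$ is a \emph{conflict} if $\|x-x'\|\le D$ and there are distinct particles $A$ and $A'$ with $\dist(x,A)\le2\ell$ and $\dist(x',A')\le2\ell$. We allow $x=x'$. Let $V^*(x,x')$ be the total weight of those blocks of $W(x)\cup W(x')$ that are not contained in $S$. Consider three events.
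\begin{itemize}
\item[$\mathfrak D_0$:] All blocks contained in $S$ are bright, and no block made of background pixels is bright.
\item[$\mathfrak D_1$:] For each centre $x$ with $\dist(x,S)\le2\ell$, the blocks contained in $S$ and within distance $(n_0+2)\varphi$ of $x$ have total weight at most $t$.
\item[$\mathfrak D_2$:] $V^*(x,x')>(1+\eta)t$ for every conflict $(x,x')$.
\end{itemize}

\begin{lemma}\label{deterministic}
On $\mathfrak D_0\cap\mathfrak D_1\cap\mathfrak D_2$, Algorithm 3 separates the particles.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{deterministic}]
Let the \emph{core} of a particle consist of the centres $\ell\lfloor z/\ell\rfloor$, where $z$ runs over the midpoints of its family of $\varphi$-squares. Their windows lie in the particle, so core centres are black by $\mathfrak D_0$ and $\mathfrak D_1$. A one-pixel shift of $z$ moves the centre by at most $\ell$. Thus the core lies in a single cluster.

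Let $x$ be black. A block with corner $x$ is bright, so some particle is within distance $\ell$ of $x$. Since $V^*(x,x)\le t$, the pair $(x,x)$ is not a conflict, and no other particle is within distance $2\ell$. Call this particle the \emph{owner} of $x$. We have three facts.
\begin{itemize}
\item[(a)] Black centres at distance at most $\ell$ have the same owner, by the uniqueness just proved.
\item[(b)] Black centres $x,x'$ at distance at most $D$ have the same owner if $x'$ is clean or belongs to a core. In both cases $V^*(x,x')\le(1+\eta)t$, so $(x,x')$ is not a conflict.
\item[(c)] Every point within distance $\ell$ of a particle is within distance $\ell+r+\varphi/2+\ell=D$ of its core.
\end{itemize}

By (a) and (b), each cluster has a single owner. By (c), a clean centre lies in the same cluster as the core of its owner. So Step 4 reports exactly one cluster for each particle that owns a clean centre, and this cluster contains the core. By (c), all black centres owned by such a particle are deleted. Call the other particles \emph{noisy}. By (b), none of their core centres is deleted.

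Suppose that a group has more than $n_0$ centres. Then it contains $n_0+1$ centres within distance $n_0\varphi$ of one of them, say $x$. To each of these, assign a core centre of its owner within distance $D$. The owner is noisy, so the assigned window has weight greater than $\eta t$. This window lies in $S$ and within distance $(n_0+2)\varphi$ of $x$. A given block lies in the windows assigned to at most $C\eta^{-2}$ of the centres. So the total weight in $\mathfrak D_1$ is at least $(n_0+1)\eta^3t/C$. By (\ref{eta}) this exceeds $t$, a contradiction. Therefore Step 5 does not stop early.

By (c), all the remaining centres owned by a given noisy particle lie in the same group as its core, and the core lies in one piece. If a group has $j$ owners, the $j$ pieces that contain their cores meet the requirement of Step 5. Conversely, any family that meets the requirement comes within distance $D$ of each core centre. By (b), it has a piece for each of the $j$ owners. A smallest family therefore has exactly one piece per owner.

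In all cases, each core centre is within distance $D$ of the cluster reported for its particle. By (c), the whole particle is within distance $2D\le2\varphi$ of that cluster.
\end{proof}

The next lemma shows that the recursion (\ref{recursion}) pays only a constant per cell for not knowing the shape of a crack.

\begin{lemma}\label{tree}
1) A connected family of $n\ge2^j$ squares of a dyadic grid is covered by at most $12n2^{-j}$ squares of the dyadic grid that is $2^j$ times coarser.

2) Let $T$ be a family of cells lying in blocks, and let each connected component of $T$ have at least $\ell/h$ cells. Then the blocks that contain cells of $T$ have total weight at least $\sum_{B\in T}w(B)-36|T|$, where $|T|$ is the number of cells.

3) If $\E e^{w}\le2$ for every cell of a block $B$, then $\E e^{V(B)}\le2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{tree}]
A walk around a spanning tree lists the family as a sequence of at most $2n$ squares, each adjacent to the next. Cut it into at most $3n2^{-j}$ runs of at most $2^j$ squares. Each run is covered by four coarse squares. This proves 1).

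By (\ref{recursion}) and $V\ge0$, the total weight in 2) is at least $\sum_Tw$ minus three times the number of dyadic squares of side $2h,\dots,\ell$ that contain a cell of $T$. By 1), this number is at most $12|T|$. Statement 3) follows by induction from independence and $1+e^{-3}2^4\le2$.
\end{proof}

\emph{Part III (the crack between two particles).} The following lemma is deterministic.

\begin{lemma}\label{crack}
Let $(x,x')$ be a conflict and $U=W(x)\cup W(x')$.

1) If $g>2h$, then $U$ contains a family $T$ of cells disjoint from $S$, with at least $\ell/h$ cells in each connected component, such that
\[
h^2|T|\ge(g-2h)(\varphi-2r-28\ell).
\]

2) For any $g\ge1$, the set $U$ contains a connected set of background pixels of diameter at least $\varphi/10$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{crack}]
Let $A$ and $A'$ be the particles of the conflict. After a translation and reflections that preserve the grids, $x=0$ and $x'=(d_1,d_2)$ with $0\le d_i\le D$. Define
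\[
\Phi(y)=\max\bigl\{-y_1,\,-y_2,\ y_1-d_1,\ y_2-d_2,\ y_1-y_2+d_2-R+\tfrac h2,\ y_2-y_1+d_1-R+\tfrac h2\bigr\}.
\]
This function is convex and $2$-Lipschitz. We claim that
\begin{equation}\label{inside}
\{\Phi\le R\}\subset U .
\end{equation}
If $\Phi(y)\le R$ and $y\notin W(0)$, then one coordinate of $y$ exceeds $R$, say $y_1$. Then $y_1>R\ge d_1-R$ and $y_2\ge y_1+d_2-2R>d_2-R$. Also $y_i\le d_i+R$ for both $i$. Hence $y\in W(x')$.

At $x$ and $x'$ we have $\Phi\le D-R+h/2\le r+4\ell+h/2$. So both $A$ and $A'$ meet the convex set $\{\Phi<r+9\ell\}$. Neither particle is contained in $\{\Phi\le R\}$: on that set $y_1-y_2$ varies by at most $4R<2\varphi$, while on a $\varphi$-square it varies by $2\varphi$. Since the particles are connected, both meet every polygon $\{\Phi=\rho\}$ with $r+9\ell\le\rho\le R$.

For $0<u<g$, the set $\{y\in\mathbb R^2:\dist(y,A)\le u\}$ is compact and connected, and $A'$ lies in one component of its complement. Let $\Gamma_u$ be the boundary of that component. We use the classical fact that each complementary component of a compact connected plane set has a connected boundary \citep{Newman}. Thus $\Gamma_u$ is connected. It meets every path from $A$ to $A'$. Its points are at distance exactly $u$ from $A$, so it avoids $S$. One of $A$ and $A'$ lies in a bounded component of $\mathbb R^2\setminus\Gamma_u$, hence in the convex hull of $\Gamma_u$. Therefore $\Gamma_u$ has diameter at least $\varphi$.

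To prove 1), consider the cells in $U$ that are disjoint from $S$. Let $T$ be the union of those connected components of this family that have at least $\ell/h$ cells. If $h<u<g-h$, the cells of the plane that meet $\Gamma_u$ are disjoint from $S$ and form a connected family with at least $\varphi/h$ members. Suppose that one of them contains a point $y$ with $\Phi(y)\le R-2\ell$. This cell belongs to a connected subfamily of exactly $\ell/h$ cells. The subfamily lies within distance $\ell$ of $y$, hence in $U$ by (\ref{inside}). So the cell belongs to $T$.

Now take a level $\rho\in h(\mathbb Z+\frac12)$ with $r+9\ell\le\rho\le R-2\ell$. There are at least $(\varphi/2-r-14\ell)/h$ such levels. The sides of the polygon $\{\Phi=\rho\}$ lie on lines of the forms $y_i\in h(\mathbb Z+\frac12)$ and $y_1-y_2\in h\mathbb Z$. Its vertices are therefore midpoints of cells. It splits into arcs, one for each cell midpoint on it, with each arc contained in the corresponding cell.

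A point of $A$ and a point of $A'$ cut the polygon into two paths. Each path meets every $\Gamma_u$, and $\dist(\cdot,A)$ varies by at most $h$ on an arc. So on each path at least $(g-2h)/h$ arcs meet some $\Gamma_u$ with $h<u<g-h$. These arcs avoid $S$, so none of them is shared by the two paths. Their cells belong to $T$. Different levels give different cells, because the level is the value of $\Phi$ at the midpoint. Hence
\[
|T|\ge2\cdot\frac{g-2h}{h}\cdot\frac{\varphi/2-r-14\ell}{h}.
\]

To prove 2), join $A$ to $A'$ by a segment inside $\{\Phi<r+9\ell\}$. It meets $\Gamma_{1/2}$ at some point $y$. Since $r\le\varphi/4$, we have $r+9\ell+2\varphi/9\le R$. So the ball of radius $\varphi/9$ around $y$ lies in $U$. The unit squares that meet $\Gamma_{1/2}$ are not particle pixels, and they form a connected family that leaves this ball. Follow a path in this family from $y$ until just before it leaves the ball.
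\end{proof}

\emph{Part IV (the two kinds of weights).}

\begin{lemma}\label{weights}
Use likelihood weights with $g\to\infty$, or quadratic weights with any $g\ge1$. Then $\E e^{w(B)}\le2$ for every cell $B\subset S$. Uniformly over conflicts and admissible values,
\[
P\bigl(V^*(x,x')\le(1+\eta)t\bigr)\le e^{-(1-o(1))t}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{weights}]
\emph{Likelihood weights.} Put $\lambda=(1-s)/s$, so that $1+\lambda\le k$. From $p_j\le\widetilde p_j$ we get
\[
\E_{P_1}e^{\xi_v}\le e^{\widehat I}\sum_i\widetilde p_{0,i}^{\,s}\,\widetilde p_{1,i}^{\,1-s}=1,\qquad
\E_{P_0}e^{-\lambda\xi_v}\le e^{-\lambda\widehat I}\sum_i\widetilde p_{0,i}^{\,s}\,\widetilde p_{1,i}^{\,1-s}=e^{-(1+\lambda)\widehat I}.
\]
The first bound gives $\E e^{w(B)}\le2$ for $B\subset S$.

Take $T$ from Lemma~\ref{crack}. By Lemma~\ref{tree}, $V^*\ge\sum_{B\in T}\sum_{v\in B}\xi_v-36|T|$. Markov's inequality now yields
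\[
P\bigl(V^*\le(1+\eta)t\bigr)\le\exp\Bigl(\lambda(1+\eta)t+36\lambda|T|-(1+\lambda)\widehat Ih^2|T|\Bigr).
\]
We have $\widehat I\ge c$ and $h^2\ge g/4$, so $36\le C\zeta\widehat Ih^2$. Lemma~\ref{crack} and $\varphi-2r\ge\varphi/2$ give $\widehat Ih^2|T|\ge(1-C\zeta)t$. The exponent is therefore at most
\[
\lambda(1+\zeta)t-(1+\lambda)(1-C\zeta)t\le-(1-Ck\zeta)t ,
\]
and $k\zeta\to0$.\smallskip

\emph{Quadratic weights.} Fix a cell. Let $Q$ be defined like $\widehat Q$, but with $X_v=\one\{Y_v\le\theta\}-F_1(\theta)$ in place of $\widehat X_v$. Since $h$ is bounded and $|\widehat X_v-X_v|\le\eta$, we have $|\widehat Q-Q|\le1$ for large $N$.

Let $G$ be the set of background pixels of the cell, and put $\Delta_\theta=F_0(\theta)-F_1(\theta)\ge\widehat\Delta/2$. The $X_v$ are independent, with means $\Delta_\theta\one_G(v)$ and variances at most $1/4$. On the cell, $H$ is a positive semidefinite matrix with nonnegative entries. Its diagonal entries are at most $1$, and its row sums are at most $2h$. Also $\sum_{v'}H(v,v')^2\le\sum_{j\le J}4^j(2^{1-j})^2=4J$. Let $H_0$ be $H$ with the diagonal set to zero, and put $\mathcal E=\one_G^TH_0\one_G$. Expanding $Q$ in the centred variables gives
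\[
\mu:=\E Q=\Delta_\theta^2\mathcal E,\qquad
\mathrm{Var}\,Q\le\Delta_\theta^2\|H_0\one_G\|_2^2+\tfrac12Jh^2\le2h\Delta_\theta^2(\mathcal E+|G|)+\tfrac12Jh^2 .
\]
The last step uses $\|H_0\one_G\|_2^2\le\|H\one_G\|_2^2\le2h\,\one_G^TH\one_G$.

If the cell lies in $S$, then $G$ is empty. Chebyshev's inequality gives $P(w>0)\le P(Q\ge J^{3/4}h)\le J^{-1/2}\le e^{-600}$. Hence $\E e^w\le2$.

Call the cell \emph{cracked} if $\mathcal E\ge Jh/100$. In this case $\mathcal E\ge h$, and the term $j=J$ of $H$ gives $\mathcal E\ge|G|(|G|-1)/h$. Together these imply $|G|\le\mathcal E$, so that $\mathrm{Var}\,Q\le4h\mu+Jh^2/2$. The choice of $J$ gives $\mu\ge6J^{3/4}h$. Therefore
\[
P(w=0)\le P(Q\le\mu/2)\le16h/\mu+2Jh^2/\mu^2\le J^{-1/2}.
\]
It follows that $\E e^{-w}\le e^{-599}$ for a cracked cell.

Take the connected set of background pixels from Lemma~\ref{crack}. Let $T'$ be the family of cells that contain its pixels, and let $T$ consist of the cracked cells of $T'$. The family $T'$ is connected, and $|T'|\ge\varphi/(10h)\ge\ell/h$.

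Each pixel of the set lies in a connected subset of exactly $h$ pixels. Let $n_B$ be the number of pixels of this subset in a dyadic square $B$. By Lemma~\ref{tree} and the Cauchy--Schwarz inequality, the squares of side $2^j\le h$ satisfy $\sum n_B^2\ge h2^j/12$. Consequently
\[
\sum_{j=1}^J2^{-j}\sum_{B\text{ of side }2^j}n_B(n_B-1)\ge Jh/12-h\ge4Jh/100 .
\]
The subset lies in at most four cells, so one of them is cracked. Thus every cell of $T'$ equals or touches a cell of $T$, and $|T|\ge|T'|/9\ge t/90$. Lemma~\ref{tree}, applied to $T'$, gives $V^*\ge\sum_Tw-324|T|$. Finally,
\[
P(V^*\le2t)\le\exp(2t-275|T|)\le e^{-t}.\qedhere
\]
\end{proof}

\emph{Part V (conclusion).} The brightness threshold lies between $F_1(\theta)+\Delta/3$ and $F_0(\theta)-\Delta/3$. By Hoeffding's inequality, $\mathfrak D_0$ fails with probability at most $N^2e^{-c\ell^2}$.

There are at most $C|S|$ centres within distance $2\ell$ of $S$. For each of them, $\mathfrak D_1$ involves $O(n_0^2\eta^{-2})=O(\log^3\varphi)$ blocks. By Lemmas~\ref{tree} and \ref{weights} and Markov's inequality, $\mathfrak D_1$ fails with probability at most $C|S|\,2^{O(\log^3\varphi)}e^{-t}$. There are at most $C|S|\eta^{-2}$ conflicts, so $\mathfrak D_2$ fails with probability at most $C|S|\eta^{-2}e^{-(1-o(1))t}$.

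We now multiply these bounds by $9^K$ and add $\delta_0+\delta_1$. By (\ref{eta}), $K=o(\log\varphi)$. Recall also that $t\ge c\varphi$ and $\ell^2/\log N\to\infty$. By Lemma~\ref{deterministic}, the algorithm fails with probability at most
\[
|S|\exp\bigl(-(1-o(1))\,t_{\min}\bigr)+\delta ,
\]
where $t_{\min}$ is the least value of $t$ over the admissible values of the estimators. Statement 2 follows from (\ref{Ihat}). Statement 3 follows because $h$ is bounded for the quadratic weights.
\end{proof}

\section{Optimality of the thresholds}

We need the lower bound in the theorem of \citet{Chernoff}, for measures that are not normalized. We include the usual tilting proof.

\begin{proposition}\label{chernoff}
Let $\mu$ and $\nu$ be finite measures with $\varrho:=\inf_{0<s<1}\int(d\mu)^s(d\nu)^{1-s}>0$. Then, as $m\to\infty$,
\[
\int\min(d\mu^{\otimes m},d\nu^{\otimes m})\ge\varrho^m e^{-o(m)} .
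\]
\end{proposition}

\begin{proof}
Let $X=\log(d\mu/d\nu)$ and $Z_k(s)=\int_{|X|\le k}e^{sX}d\nu$. As $k\to\infty$, these functions increase to a continuous function on $[0,1]$ whose minimum is $\varrho$. By Dini's theorem, $\min Z_k\to\varrho$.

Fix a large $k$, and let $s$ minimize $Z_k$ on $[0,1]$. Let $\Sigma$ be the sum of $m$ independent copies of $X$ under the law $e^{sX}\one\{|X|\le k\}\,d\nu/Z_k(s)$. The integral is at least $Z_k(s)^m\,\E\min(e^{(1-s)\Sigma},e^{-s\Sigma})$. The mean of each summand is $Z_k'(s)/Z_k(s)$. It is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the law of large numbers shows that the expectation is at least $e^{-o(m)}$. Now let $k\to\infty$.
\end{proof}

Let $\mathcal R(M)$ be the minimax probability of estimating $\pi(N)$ incorrectly. The maximum is over images that have a background $\varphi_0$-square and $r$-solid particles, at distances at least $g$ and of total area at most $M$. Throughout this section, procedures may know $F$, $a$ and $b$ and may use unlimited computation.

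\begin{theorem}\label{lower}
Let $\varphi\to\infty$ and $\varphi_0\le N/2$, and fix $\epsilon>0$.\smallskip

\noindent 1. Suppose that $I<\infty$, $1\le g\le\varphi$ and $256\varphi^2\le M\le N^2$. Then
\[
\mathcal R(M)\ge c\min\bigl\{1,\ M\exp\bigl(-(I+o(1))g\varphi\bigr)\bigr\}.
\]
If $Ig\varphi\le(1-\epsilon)\log M$, then $\mathcal R(M)\to1$.\smallskip

\noindent 2. Suppose that $\varphi^2\le(\tau(\beta)-\epsilon)\log N$. For any procedure that reports squares, there is an image with at most $N^{2\beta}$ particles, each a $\varphi$-square, on which it misses a particle or reports a false square with probability $1-o(1)$.
\end{theorem}

\begin{proof}
One quarter of the screen contains $\lfloor N/(8\varphi)\rfloor^2$ nonoverlapping $4\varphi$-squares, which we call \emph{slots}. Particles will be placed in the lower left corners of the slots. The opposite quarter contains the background $\varphi_0$-square.

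\emph{Part I.} Put a $\varphi\times(2\varphi+g)$ rectangle in each of $n=\lfloor M/(256\varphi^2)\rfloor$ slots. Independently in each slot, with probability $1/2$, remove the middle $\varphi\times g$ strip. All the resulting images belong to the class, and $\pi(N)$ is $n$ plus the number of removed strips. By Proposition~\ref{chernoff}, the Bayes error for one strip is
\[
\gamma=\tfrac12\int\min\bigl(dP_0^{\otimes g\varphi},dP_1^{\otimes g\varphi}\bigr)\ge\exp\bigl(-(I+o(1))g\varphi\bigr).
\]
Since $\varphi^2=e^{o(g\varphi)}$, we have $n\gamma\ge M\exp(-(I+o(1))g\varphi)$.

Given the data, the removals are independent, with posterior probabilities $q_1,\dots,q_n$. The $q_i$ are themselves independent, and $\E\,2q_i(1-q_i)\ge\E\min(q_i,1-q_i)=\gamma$. The characteristic function of a Bernoulli$(q)$ variable has modulus at most $1-2q(1-q)\sin^2(\omega/2)$ at $\omega$. Let $\omega$ be a uniform angle. Bounding the largest posterior probability of a count by Fourier inversion, we obtain, for any estimator $\widehat\pi$,
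\[
P\bigl(\widehat\pi=\pi(N)\bigr)\le\E\prod_{i=1}^n\bigl(1-2q_i(1-q_i)\sin^2(\omega/2)\bigr)\le\E\exp\bigl(-n\gamma\sin^2(\omega/2)\bigr).
\]
By convexity, the right side is at most $1-(1-e^{-n\gamma})/2$. It tends to zero if $n\gamma\to\infty$. This proves statement 1.

\emph{Part II.} Now use all $n=N^{2-o(1)}$ slots. Each is empty or contains one $\varphi$-square. A procedure that makes no error identifies the occupied slots, as those that contain a reported square. Put $m=\varphi^2$, $y=2/\tau(\beta)$ and $\epsilon'=y\epsilon$. Then
\begin{equation}\label{dual}
e^{my}\le N^{2-\epsilon'},\qquad \psi(s)\le y\bigl(s+(1-s)\beta\bigr)\quad\text{for all }s\in(0,1).
\end{equation}

If $\beta>0$, occupy the slots independently with probability $N^{2\beta-2}/2$. By Markov's inequality, there are at most $N^{2\beta}$ particles with probability $1-o(1)$. By (\ref{dual}), Proposition~\ref{chernoff} applies to $e^yP_0$ and $e^{\beta y}P_1$ with $\varrho\ge1$. The Bayes error $\gamma$ for one slot therefore satisfies
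\[
2N^2\gamma\ge\int\min\bigl(N^2dP_0^{\otimes m},N^{2\beta}dP_1^{\otimes m}\bigr)\ge N^{\beta\epsilon'-o(1)} .
\]
All slots are classified correctly with probability at most $(1-\gamma)^n$, which tends to zero.

If $\beta=0$, occupy a single uniformly chosen slot. The R\'enyi divergence $\psi(s)/s$ tends to the Kullback--Leibler divergence of $P_1$ from $P_0$ as $s\downarrow0$ \citep{EH}. By (\ref{dual}), this limit is at most $y$. By the law of large numbers, the likelihood ratio of the occupied slot is at most $N^{2-\epsilon'/2}$ with probability $1-o(1)$. Changing the measure to that of the empty screen, we see that any rule names the right slot with probability at most $o(1)+N^{2-\epsilon'/2}/n=o(1)$.
\end{proof}

\begin{corollary}
Assume (\ref{bulk}) and (\ref{solid}). Let $I<\infty$, $\varphi_0\le N/2$, $256\varphi^2\le M\le N^2$, $g\to\infty$ and $r=o(\varphi)$. Then, for each fixed $\epsilon>0$,
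\[
\mathcal R(M)\to\begin{cases}0,&\text{if }Ig\varphi\ge(1+\epsilon)\log M,\\ 1,&\text{if }Ig\varphi\le(1-\epsilon)\log M.\end{cases}
\]
If also $g\varphi=o(\min(\varphi_0,\varphi)^2)$, then
\[
\mathcal R(M)=\min\bigl\{1,\ Me^{-Ig\varphi}\bigr\}\,e^{o(g\varphi)} .
\]
Algorithm 3 attains both upper bounds without knowing $F$, $a$, $b$ or $M$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{separation} and \ref{lower}. For the second formula, let $\eta$ decrease so slowly that $\eta^2\min(\varphi_0,\varphi)^2/(g\varphi)\to\infty$. The term $\delta$ is then negligible.
\end{proof}

\section{Application to particle picking}

Particle picking in cryo-electron microscopy, the motivating problem of \citet{LHS}, calls for one pick per particle on a crowded micrograph. For Gaussian noise of variance $\sigma^2$ we have $\psi(s)=s(1-s)(b-a)^2/(2\sigma^2)$. The thresholds for detecting $N^{2\beta}$ particles and for separating particles of total area $M$ are then
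\[
\varphi^2=\frac{4\sigma^2(1+\sqrt\beta)^2}{(b-a)^2}\log N
\qquad\text{and}\qquad
g\varphi=\frac{8\sigma^2}{(b-a)^2}\log M .
\]
The first is the familiar Gaussian boundary for exact support recovery; see \citet{GS}. The second shows that separation depends on the area of the gap between two neighbours, so that thicker particles may lie proportionally closer together.

The results are asymptotic, and we have not tested the algorithms on micrographs. The constants in the quadratic weights are far too large for practical use. Three cases remain unresolved. For bounded $g$ we obtain the critical order $\varphi\asymp\log M$, but not the constant. For $r$ comparable to $\varphi$, our upper and lower exponents differ by the factor $1-2r/\varphi\ge1/2$. For $\varphi$ of exact order $\sqrt{\log N}$ we settle detection, but not separation.

\end{document}
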